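# A Sharp Voltage Ripple Threshold for Tolerating False Data Injection Attacks in Quasi-Static DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a DC microgrid (DCmG) whose communication links are exposed to false data injection (FDI) attacks. Liu et al. characterized the differentiable attacks that are zero trace stealthy (ZTS) for an unknown input observer (UIO). For constant fake inputs, they also limited the effect on the average voltage. We remove the differentiability condition and then pass from one detector to all deterministic distributed schemes that work from arbitrary internal states. The setting is a sampled DCmG with unit-gain primary loops, constant loads in a known range, bounded noise and a common clock. For every family of attackable link sets, we give a cut formula for a threshold on the steady-state voltage ripple. Above it, a countermeasure without secrets or added sensors balances the voltage set-points exactly and shares the currents to noise-level accuracy, whatever data are injected. Below it, every scheme has a worst-case error bounded below independently of the noise level. For noise-free third-order converter dynamics with stable primary control, a variant achieves both objectives exactly, even if all links are attacked.

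## I. Introduction

In a DCmG, distributed generation units (DGUs) supply loads through a resistive network. Primary controllers track voltage references at the points of common coupling (PCCs). A secondary layer adjusts these references to achieve voltage balancing and current sharing [2]. This layer usually relies on communicated data, which an attacker may falsify.

Gallo et al. [3] monitored such data with observers and described covert attacks that escape them. Liu et al. [1, Theorem 1] characterized the differentiable attacks that leave a UIO residual unchanged. Their mitigation result [1, Theorem 5] assumes unit-gain primary loops, constant fake inputs and intact estimator data. It leaves an attack-dependent voltage offset in general and does not restore current sharing. They left open both the treatment of nonsmooth attacks and the recovery of the two objectives together.

Later work exposes stealthy attacks by perturbing control gains without the attacker's knowledge [4], [5]. Adaptive designs give ultimately bounded errors under exponentially growing injections into the control inputs [6]. The closest mitigation result is [7], which allows all links to be attacked. It needs additional line current sensors, an uncorrupted copy of the neighbor's converter command, and a UIO alarm. The alternatives reviewed there include schemes that need a trusted neighbor or a hidden secure network.

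The power lines offer another channel. Power talk encodes data in bus voltages [8] and has been used against jamming [9] and for decentralized dispatch [10]. A superimposed AC voltage can produce load sharing without communication [11]. Signaling through the lines is therefore not new. To our knowledge, however, it was not known how much persistent signaling is necessary for resilience. Our contributions are as follows.

1. We characterize all locally integrable ZTS attacks against the UIO (Theorem 1).
2. In the sampled unit-gain model, we find the ripple level that separates harmful attacks invisible to *every* deterministic distributed detector from detectable ones (Theorems 2 and 3). Schemes must work from arbitrary internal states.
3. In the same model, we find the sharp ripple threshold for tolerating arbitrary attacks on an unknown link set from any given family (Theorem 4, the main result).
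4. For the noise-free third-order model, we recover both objectives exactly under arbitrary attacks on all links (Theorem 5).

Our countermeasure needs no secret, trusted link or added sensor. It does need a common clock, the list of DGU ratings and coarse network bounds, and it is not designed for speed.

We adapt several tools from distributed computing: gluing executions [12], covering a cut by two adversary sets [13], [14], beeping [15], and local checking [16].

Section II gives the model, Section III treats stealthy attacks, and Section IV presents the countermeasure. Section V evaluates an example and Section VI concludes.

***Notation:*** $\mathbf 1$ is the all-ones vector, $x_{[i]}$ is the $i$-th entry of $x$, and $\langle x\rangle$ is the mean of its entries. The norm $\|\cdot\|$ is Euclidean, and $M^\dagger$ is the pseudoinverse of $M$.

## II. System Model and Problem Formulation

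### A. Network Model

The DGUs form the set $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The electrical graph is connected. It has line conductances $g_{ij}$ (zero for absent lines), weighted degrees $D_i=\sum_jg_{ij}$ and Laplacian $M$. The set $\mathcal E_c$ of undirected communication links is arbitrary.

A *cut* is a nonempty proper subset $S\subset\mathcal V$. For each $i\in\mathcal V$, let $d_i(S)$ be the total conductance joining $i$ to the opposite side of the cut. Let $\partial S\subseteq\mathcal E_c$ be the set of communication links crossing it.

### B. DGU Dynamics

As in [1], DGU $i$ has state $x_i=[V_i,I_{ti},v_i]^{\rm T}$, consisting of its PCC voltage, output current and integrator. It obeys

$$
\begin{aligned}
C_{ti}\dot V_i&=I_{ti}-I_{Li}-\textstyle\sum_jg_{ij}(V_i-V_j),\\
L_{ti}\dot I_{ti}&=-V_i-R_{ti}I_{ti}+k_i^{\rm T}y_i,\\
\dot v_i&=V_{ref}+\psi_i-V_i .
\end{aligned}\tag{1}
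$$

Here $\psi_i$ is the secondary input and $y_i$ is the measured state. Bounded noises may be added to $\dot x_i$ and $y_i$. The rated currents form the vector $p>0$, and the loads form the vector $i_l$.

**Assumption 1:** The loads are unknown constants with $0\le I_{Li}\le\ell p_i$, where $\ell>0$ is known.

**Assumption 2:** A common clock divides time into slots, and $\psi$ is constant in each slot.

The impact and mitigation analysis of [1] replaces the primary loops by unit gains. In slot $k$, the voltages, currents and current readings are then

$$
\begin{gathered}
V(k)=V_{ref}\mathbf 1+\psi(k),\qquad i_t(k)=M\psi(k)+i_l,\\
Y_i(k)=I_{ti}(k)+n_i(k),\qquad |n_i(k)|\le\bar n_i .
\end{gathered}\tag{2}
$$

Theorems 2–4 concern this quasi-static model. Theorem 5 concerns (1).

**Definition 1 (Objectives):** Voltage balancing means $\langle V\rangle\to V_{ref}$. Current sharing means $I_{ti}/p_i-I_{tj}/p_j\to0$ for all $i,j$.

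In (2), both objectives hold exactly when $\psi\to\psi^*$, where $\psi^*$ is the unique solution of

$$
M\psi^*+i_l=\alpha^*p,\qquad\langle\psi^*\rangle=0,\qquad\alpha^*=\mathbf 1^{\rm T}i_l/\mathbf 1^{\rm T}p.\tag{3}
$$

### C. Attack Model

The attacker selects a fixed set $\Gamma\subseteq\mathcal E_c$. On these links it may pass, replace or delete any message, in either direction. It may know every parameter and state, but it cannot alter the DGUs, their sensors or the clock.

The defender is given a nonempty family $\mathcal A$ of link sets, closed under taking subsets, and must tolerate every $\Gamma\in\mathcal A$. Examples are all sets of at most $f$ links, all subsets of the unsecured links, and all subsets of $\mathcal E_c$.

### D. Detectors and Countermeasures

The UIO of [1], [3] monitors the received state $y^c$ of a system $\dot x=Ax+\bar Ed$ with unknown input $d$. It has the form

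$$
\dot\zeta=F\zeta+\hat Ky^c,\qquad r=Ty^c-\zeta,\qquad T\bar E=0,\qquad FT+\hat K=TA.\tag{4}
$$

For model (2), we admit a much larger class of schemes.

**Definition 2 (Countermeasure and Run):** A *countermeasure* gives each DGU a deterministic machine with an arbitrary state space. In slot $k$, the machine chooses $\psi_i(k)$ from $k$ and its state. It then reads $Y_i(k)$, sends messages, receives messages and updates its state. A *run* is specified by any starting slot, initial internal states, admissible load, admissible noise and attack.

This class includes nonlinear, time-varying, cooperative and probing schemes. Arbitrary initial states cover restarts and load steps, and [1] requires the same robustness of its estimator.

**Definition 3 (Ripple and Error):** The *ripple* and the *error* of a run are, respectively,

$$
\max_i\tfrac12\Big(\limsup_k\psi_i(k)-\liminf_k\psi_i(k)\Big),\qquad\limsup_k\|\psi(k)-\psi^*\|_\infty.\tag{5}
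$$

Both are infinite if $\psi$ is unbounded. The ripple never exceeds the error.

### E. Problems of Interest

**Definition 4 (Universally ZTS):** An attacked run is *universally ZTS* if each DGU has the same internal states, readings and received messages as in some attack-free run. That run may depend on the DGU.

Every detector implemented in the DGUs then behaves as it does without an attack. We ask which attacks are ZTS for (4) **(P1)**, when a harmful attack can be universally ZTS **(P2)**, and when both objectives can be maintained **(P3)**.

## III. ZTS Attacks and Their Impact

### A. ZTS Attacks Against the UIO

An attack adds to $y^c$ a signal $\phi$ that vanishes before time $T_a$. A nonzero $\phi$ is ZTS if it leaves $r$ unchanged.

**Theorem 1:** A nonzero locally integrable $\phi$ is ZTS for (4) if and only if

$$
T\phi(t)=\int_{T_a}^tTA\phi(\tau)\,{\rm d}\tau,\qquad t\ge T_a.\tag{6}
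$$

**Proof:** The residual changes by $T\phi-\zeta^a$, where $\dot\zeta^a=F\zeta^a+\hat K\phi$ and $\zeta^a(T_a)=0$.

*(If)* By (6), $T\phi$ is absolutely continuous and vanishes at $T_a$. Its derivative is $TA\phi=F(T\phi)+\hat K\phi$ almost everywhere. Uniqueness of solutions gives $T\phi=\zeta^a$.

*(Only If)* If $T\phi=\zeta^a$, then $\dot\zeta^a=(FT+\hat K)\phi=TA\phi$. Integration gives (6). ∎

**Remark 1:** For a DGU, $T$ is a nonzero column times $[0,1,0]$. Thus $\phi_{[1]}$ and $\phi_{[3]}$ may be arbitrary locally integrable functions, and (6) determines $\phi_{[2]}$. This answers the question in [1, Remark 4].

**Remark 2:** The average voltage estimators in [1] have input matrix $[1,0]^{\rm T}$, and their state matrices have second row $[1,0]$. Hence (6) holds for them whenever $\phi_{[2]}=\int_{T_a}^t\phi_{[1]}$. This condition does not involve the parameter that [1] conceals, so concealing it does not guarantee the integrity of the estimator data. We therefore rely on no secret.

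### B. ZTS Attacks Against Every Detector

Define

$$
\theta(S)=\min_{i:\,d_i(S)>0}\frac{\bar n_i}{d_i(S)},\qquad\Theta(\Gamma)=\max_{S:\,\partial S\subseteq\Gamma}\theta(S),\tag{7}
$$

where an empty maximum is zero. At amplitudes below $\theta(S)$, noise can mask the signals crossing $S$ at all DGUs simultaneously. Also put

$$
\beta=\max_iD_i/p_i,\qquad\Delta_0=\ell/(40\beta).\tag{8}
$$

The constant $\Delta_0$ does not depend on the noise bounds.

**Theorem 2:** Consider (2) under Assumptions 1–2. Let $S$ be a cut with $\partial S\subseteq\Gamma\cup\Gamma'$, and let $0\le\varepsilon<\theta(S)$. Suppose that a countermeasure has ripple at most $\varepsilon$ and error at most $\Delta_0$ in every run with attacked set $\Gamma'$. Then some run with attacked set $\Gamma$ has the following properties.

1. Each DGU has the same internal states, readings and received messages as in some run with attacked set $\Gamma'$.
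2. For all $i\in S$ and $j\notin S$, we have $\liminf_k\big(I_{tj}(k)/p_j-I_{ti}(k)/p_i\big)\ge\ell/4$.

In particular, let $\varepsilon<\Theta(\Gamma)$. Then every countermeasure that meets these two bounds in attack-free runs admits a universally ZTS run with attacked set $\Gamma$ and a per-unit sharing gap of at least $\ell/4$.

**Proof:** See Appendix A. ∎

**Remark 3:** This is a worst-case statement over attacks, loads, noise and initial states. If the initial states are prescribed, the proof still applies, provided the loads may vary arbitrarily during finitely many slots.

## IV. The Ripple-Based Countermeasure

The countermeasure repeats a *frame* of fixed length. A detection phase checks that the DGUs agree on a correct operating point, and a mitigation phase repairs that point after an alarm.

### A. Tables and Signals

Fix $\kappa>0$. The matrix $K=M+\kappa pp^{\rm T}$ is positive definite, since $\ker M$ is spanned by $\mathbf 1$ and $p^{\rm T}\mathbf 1>0$.

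**Assumption 3:** Each DGU knows its index, $p$, $\mathcal E_c$, $\mathcal A$ and the noise bounds. It also knows a lower bound $g_{\min}>0$ on the line conductances, and constants $\mu,\Lambda>0$ with $\mu{\rm I}\preceq K\preceq\Lambda{\rm I}$.

Choose an amplitude $\varepsilon$, a resolution $\delta>0$, and

$$
\eta=\frac{\delta}{\Lambda},\qquad\text{an integer }Z\ge\frac{2\ell\|p\|}{\mu\eta},\qquad h>\frac{2\max_i\bar n_i}{g_{\min}}.\tag{9}
$$

DGU $i$ stores a *table* $\tau^i=(z^i,\Gamma^i)\in\{-Z,\dots,Z\}^N\times\mathcal A$, where $\Gamma^i$ lists suspected links. The table determines its set-point and its per-unit target:

$$
\bar\psi_i=\eta\big(z^i_{[i]}-\langle z^i\rangle\big),\qquad\alpha_i=-\kappa\eta\,p^{\rm T}z^i.\tag{10}
$$

Tables change only at the end of a frame.

A *signal pair* consists of two slots, in which each DGU applies $\bar\psi_i+a_i$ and then $\bar\psi_i-a_i$. DGU $i$ *hears* the pair if its two readings differ by more than $2\bar n_i$.

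A *global OR* consists of $N-1$ pairs. Each DGU holds a bit, and uses $a_i=h$ if the bit is one and $a_i=0$ otherwise. It sets its bit to one whenever it hears a pair.

**Lemma 1:** The following statements hold in model (2).

a) If all $a_i$ are equal, no DGU hears the pair, and the pair does not change the currents.

b) If $a_i=a'$ on a cut $S$ and $a_i=a''$ elsewhere, every DGU with $|a'-a''|d_i(S)>2\bar n_i$ hears the pair.

c) After a global OR, every DGU holds the OR of the initial bits.

**Proof:** See Appendix B. ∎

### B. Attack Detection Phase

Encode tables injectively by $B=N\lceil\log_2(2Z+1)\rceil+|\mathcal E_c|$ bits, and fix a prime $q>(N-1)(B-1)$. Let $P_i$ be the polynomial over $\mathbb F_q$, of degree less than $B$, whose coefficients are the bits of $\tau^i$. Step 2 below uses the Kautz–Singleton code [17].

**Algorithm 1: One frame in DGU $i$**

*Attack Detection Phase*

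1. Apply $\bar\psi_i$ for one slot and compute
$$
e_i=Y_i-\alpha_ip_i,\qquad s_i={\rm sgn}(e_i)\big\lfloor\max\{|e_i|-\bar n_i,0\}/\delta\big\rfloor.\tag{11}
$$
Send $\tau^i$ on all incident links. Let $X_i$ be the set of incident links that do not deliver a table equal to $\tau^i$.
2. For each $(x,w)\in\mathbb F_q^2$, perform a signal pair with $a_i=\varepsilon$ if $P_i(x)=w$, and $a_i=-\varepsilon$ otherwise.
3. Set a flag if $s_i\ne0$, if $X_i\not\subseteq\Gamma^i$, or if a pair was heard in Step 2. Compute the global OR of the flags. The value one is an *alarm*.

*Impact Mitigation Phase*

4. After an alarm, perform the update in Section IV-C. Otherwise, hold $\bar\psi_i$ for the same number of slots.

A run may begin inside a frame. All statements below concern its complete frames.

**Lemma 2:** Consider (2) with attacked set $\Gamma$. Suppose that $\varepsilon>\theta(S)$ whenever $\partial S\subseteq\Gamma\cup\Gamma'$ for some $\Gamma'\in\mathcal A$. In a frame without an alarm, all tables are equal. With their common target $\alpha$, every slot of that frame satisfies

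$$
\langle\bar\psi\rangle=0,\qquad\psi(k)-\bar\psi\in\{0,\pm\varepsilon\mathbf 1\},\qquad|I_{ti}(k)-\alpha p_i|<2\bar n_i+\delta\quad\forall i.\tag{12}
$$

**Proof:** See Appendix C. ∎

Over such a frame, the time average of $\langle V\rangle$ is exactly $V_{ref}$. The ripple is common to all PCCs, so it drives no line current.

**Theorem 3:** Consider (2) under Assumptions 1–3, and let $\Gamma\subseteq\mathcal E_c$. Run Algorithm 1 with $\mathcal A=\{\emptyset\}$ and $\varepsilon>\Theta(\Gamma)$. Attack-free runs have finitely many alarms and ripple at most $\varepsilon$. Under any attack on $\Gamma$, each frame raises an alarm or satisfies (12). Consequently, every universally ZTS run with attacked set $\Gamma$ eventually satisfies (12).

**Proof:** See Appendix E. ∎

Theorems 2 and 3 identify $\Theta(\Gamma)$ as the threshold for detection.

### C. Impact Mitigation Phase

After an alarm, the DGUs form

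$$
z^+_{[i]}=z^i_{[i]}-s_i,\qquad\Gamma^+=\bigcup_i\big(\Gamma^i\cup X_i\big).\tag{13}
$$

One global OR tests for an *overflow*, meaning $|z^+_{[i]}|>Z$ for some $i$. Each bit of $z^+_{[i]}$ is broadcast by a global OR to which only DGU $i$ contributes. One further global OR per link computes $\Gamma^+$.

All DGUs then store $(z^+,\Gamma^+)$, with two exceptions. They replace $z^+$ by $0$ after an overflow, and they replace $\Gamma^+$ by $\emptyset$ if $\Gamma^+\notin\mathcal A$. A frame thus takes $1+2q^2+2(N-1)(B+2)$ slots.

**Theorem 4:** Consider (2) under Assumptions 1–3, and define

$$
\varepsilon^*=\max_{\Gamma,\Gamma'\in\mathcal A}\Theta(\Gamma\cup\Gamma').\tag{14}
$$

The following statements refer to all runs whose attacked set belongs to $\mathcal A$.

a) Let $\varepsilon>\varepsilon^*$ and $\delta>0$. The number of alarms of Algorithm 1 is bounded by a constant independent of the run, and every frame without an alarm satisfies (12). The ripple is at most $\varepsilon$, and the error is at most

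$$
\varepsilon+C_M\big(2\max_i\bar n_i+\delta\big),\qquad C_M=\Big\|M^\dagger\Big({\rm I}-\frac{p\mathbf 1^{\rm T}}{\mathbf 1^{\rm T}p}\Big)\Big\|_\infty.\tag{15}
$$

b) Let $0\le\varepsilon<\varepsilon^*$. Every countermeasure whose ripple is always at most $\varepsilon$ has a run with error greater than $\Delta_0$. This holds even if the DGUs know $M$.

**Proof:** See Appendix D. ∎

The bound (15) can be made of the order of the noise, whereas $\Delta_0$ is independent of the noise. For small noise, the best worst-case error therefore jumps at $\varepsilon^*$. The threshold concerns the steady state: signals of amplitude $h$ occur in the finitely many alarm frames, whose times we do not bound.

**Remark 4:** For equal noise bounds $\bar n$, the sharing accuracy in (12) is within a factor of two of optimal as $\delta\to0$. Two admissible loads that differ by $2\bar n$ at DGU 1 and by $-2\bar n$ at DGU 2 can give identical readings, and hence identical inputs. In each slot, one of them then has $|I_{t1}/p_1-I_{t2}/p_2|\ge\bar n(1/p_1+1/p_2)$, even without an attack.

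**Remark 5:** If at most $f$ links are attacked, (14) ranges over cuts crossed by at most $2f$ links. For positive noise bounds, $\varepsilon^*=0$ exactly when the communication graph is $(2f+1)$-edge-connected. This is the link version of Dolev's condition [13]. Formula (14) gives the ripple needed to compensate for any missing connectivity.

**Remark 6:** With unit conductances, unit noise bounds and all links attackable, $\varepsilon^*=1$ exactly when the lines crossing some cut form a matching. Deciding this is NP-complete [18]. An upper bound on $\varepsilon^*$ suffices for design, however. Every cut contains a line of any given electrical spanning tree, so $\varepsilon^*$ is at most the largest value of $\min\{\bar n_i,\bar n_j\}/g_{ij}$ on that tree.

### D. Third-Order DGU Dynamics

For (1), take each reading at the end of its slot. We also define a *refined* algorithm, which omits all messages and Steps 2–3, and updates $z$ in every frame. Its frame $m\ge1$ uses

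$$
\delta_m=2^{-m}\delta,\qquad\eta_m=2^{-m}\eta,\qquad Z_m=2^mZ,\qquad\bar n_i=\delta_m,\qquad h_m=3\delta_m/g_{\min},
$$

and slots of length $m^2T_0$, for any fixed $T_0>0$. Stored vectors are doubled between frames, so the change of scale preserves the set-points.

**Theorem 5:** Consider (1) under Assumptions 1–3, and suppose that the state matrix of the interconnected system is Hurwitz.

a) Without noise, the refined algorithm achieves voltage balancing and current sharing exactly as $t\to\infty$. This holds from every initial state and under every attack on all links.

b) With noise, let $n_i^0$ be the supremum of its possible contribution to the current reading of DGU $i$. Choose $\bar n_i>n_i^0$ and $\varepsilon>\varepsilon^*$. For a sufficiently long fixed slot, Theorem 4a) applies after a finite time to the inputs $\psi(k)$ of Algorithm 1 and to the currents $M\psi(k)+i_l$. The true end-of-slot currents differ from these by at most $\bar n_i$.

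**Proof:** See Appendix F. ∎

## V. Case Study

We evaluate (14) analytically for the eight-DGU network of [1], with all links attackable and a common noise bound $\bar n$.

| Line | $1/g_{ij}$ (Ω) | Line | $1/g_{ij}$ (Ω) | Line | $1/g_{ij}$ (Ω) |
|---|---|---|---|---|---|
| (1,2) | 0.05 | (3,4) | 0.09 | (5,6) | 0.25 |
| (1,6) | 0.10 | (3,8) | 0.12 | (5,7) | 0.06 |
| (1,7) | 0.15 | (4,5) | 0.14 | (6,7) | 0.10 |
| (2,3) | 0.07 | (4,8) | 0.20 | (7,8) | 0.17 |

The cut $\{3,4,8\}$ is crossed by the disjoint lines (2,3), (4,5) and (7,8). It has $\max_id_i(S)=1/0.07\approx14.3$ S.

A cut with a smaller maximum could split neither $\{1,2,3\}$ nor $\{5,7\}$. If it separates these two groups, then $d_1$ or $d_7$ exceeds 16 S. Otherwise, one side is a subset of $\{4,6,8\}$. If that side contains 6, then $d_6=24$ S. If it contains 4, then $d_4>18$ S. If it is $\{8\}$, then $d_8>19$ S.

Hence $\varepsilon^*=0.07\,\Omega\times\bar n$. For $\bar n=3$ mA and $\ell=1$, the ratings in [1] give $\varepsilon^*=0.21$ mV and $\Delta_0\approx13.6$ mV in model (2). Any larger ripple suffices to share the currents to within $6\text{ mA}+\delta$ under arbitrary attacks. A scheme with a smaller ripple bound, and with attack-free error at most $\Delta_0$, admits a universally ZTS run with a sharing gap of at least 0.25 per unit.

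## VI. Conclusion

We characterized ZTS attacks on the UIO without smoothness assumptions. For deterministic schemes that work from arbitrary internal states in the quasi-static model, we found sharp ripple thresholds for detecting and for tolerating link attacks. For noise-free third-order dynamics with stable primary control, we recovered both control objectives exactly. The boundary case $\varepsilon=\varepsilon^*$, the sharp threshold for noisy third-order dynamics, and the shortest possible frame remain open.

## Appendix

### A. Proof of Theorem 2

Since the ripple never exceeds the error, we may replace $\varepsilon$ by $\min\{\varepsilon,\Delta_0\}$. Choose $\varepsilon'\in(\varepsilon,\theta(S))$ with $\varepsilon'\le3\Delta_0/2$. Let $\sigma_i=1$ on $S$ and $\sigma_i=-1$ elsewhere. For a given $i$, let $\sum'_j$ denote summation over the side opposite to $i$.

*Step 1: Two reference runs.* We construct runs A and B together. Both start in slot 0 from any fixed internal states and have attacked set $\Gamma'$. Their loads are $\ell p/4$ and $3\ell p/4$, so both have $\psi^*=0$. A superscript $o$ on a quantity with index $i$ refers to run A if $i\in S$, and to run B otherwise.

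At the start of slot $k$, the states determine $G(k)=\psi^B(k)-\psi^A(k)$. Put $c_j(-1)=0$, and let $c_j(k)$ be the point of $[G_j(k)-2\varepsilon',G_j(k)+2\varepsilon']$ nearest to $c_j(k-1)$. Define

$$
w_i(k)=\tfrac12{\sum_j}'g_{ij}\big(G_j(k)-c_j(k)\big),\qquad\text{so that}\quad|w_i(k)|\le\varepsilon'd_i(S).\tag{16}
$$

Choose $n_i^o(k)=-\sigma_iw_i(k)$, and give DGU $i$ zero noise in the other run. These noises are admissible, because $\varepsilon'd_i(S)<\bar n_i$ whenever $d_i(S)>0$.

The readings and outgoing messages are now determined. Consider a link $\{i,j\}\in\partial S\cap\Gamma'$ with $i\in S$. In run A, deliver to $i$ what $j$ sends in run B. In run B, deliver to $j$ what $i$ sends in run A. Deliver all other messages unchanged. This defines both runs inductively, and both satisfy the assumed ripple and error bounds.

*Step 2: Convergence of $c_j$.* The ripple bounds give $\limsup G_j-\liminf G_j\le4\varepsilon$. Thus $G_j(k)$ eventually lies in an interval $[a,b]$ with $b-a<4\varepsilon'$. From then on, the nonempty interval $J=[b-2\varepsilon',a+2\varepsilon']$ is contained in every interval onto which $c_j$ is projected.

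Hence $c_j$ stays fixed if it lies in $J$. Otherwise it can move only toward $J$, and never beyond the nearest endpoint. It therefore has a limit $c_j^\infty$. The error bounds give $|c_j^\infty|\le2\Delta_0+2\varepsilon'\le5\Delta_0$.

*Step 3: The glued run.* Define $\psi^C_i=\psi^o_i$ and

$$
I^C_{Li}=I^o_{Li}+\sigma_i{\sum_j}'g_{ij}c_j^\infty,\qquad n^C_i(k)=\sigma_i\Big(w_i(k)+{\sum_j}'g_{ij}\big(c_j(k)-c_j^\infty\big)\Big).
$$

The load is admissible, since $|I^C_{Li}-I^o_{Li}|\le5\Delta_0D_i\le\ell p_i/8$. If $d_i(S)=0$, then $n_i^C=0$. Otherwise, (16) and Step 2 give $\limsup|n_i^C|<\bar n_i$. The noise is therefore admissible from some slot $k_0$ on. Moreover,

$$
(M\psi^C)_{[i]}=(M\psi^o)_{[i]}-\sigma_i{\sum_j}'g_{ij}G_j=(M\psi^o)_{[i]}-\sigma_i\Big(2w_i+{\sum_j}'g_{ij}c_j\Big).
$$

Adding the load and the noise yields

$$
(M\psi^C)_{[i]}+I^C_{Li}+n^C_i=(M\psi^o)_{[i]}+I^o_{Li}-\sigma_iw_i=Y_i^o.\tag{17}
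$$

Start run C in slot $k_0$, giving each DGU its state from its own reference run. On $\partial S\setminus\Gamma'\subseteq\Gamma$, deliver to each endpoint what it receives in its reference run. Leave all other links intact.

Suppose that every DGU begins a slot in its reference state. By (17), it obtains its reference reading and sends its reference messages. It also receives its reference messages. This is immediate on links within one side. It holds on $\partial S\setminus\Gamma'$ by the attack just defined, and on $\partial S\cap\Gamma'$ by Step 1. Its next state is thus its next reference state, and induction proves property 1.

*Step 4: The impact.* By (17), $I^C_{ti}=I^o_{ti}-2\sigma_iw_i+o(1)$. The error bounds give $\limsup|I^o_{ti}-I^o_{Li}|\le2D_i\Delta_0$, while $|2w_i|\le3D_i\Delta_0$. Therefore

$$
\limsup_k|I^C_{ti}(k)-I^o_{Li}|/p_i\le5\beta\Delta_0=\ell/8.
$$

The ratio $I^o_{Li}/p_i$ is $\ell/4$ on $S$ and $3\ell/4$ elsewhere, which proves property 2. The final assertion follows by taking $\Gamma'=\emptyset$ and a cut attaining $\Theta(\Gamma)$.

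For Remark 3, start run C in slot 0 and absorb $n^C(k)$ into the load for $k<k_0$. ∎

### B. Proof of Lemma 1

The two readings of DGU $i$ differ by $2(Ma)_{[i]}$ plus a term of magnitude at most $2\bar n_i$. Part a) follows from $M\mathbf 1=0$. Part b) follows from $|(Ma)_{[i]}|=|a'-a''|d_i(S)$.

For part c), let $S$ be the set of DGUs holding a one. It never shrinks, and if it is empty it remains empty by a). If it is a cut, connectivity gives some $i\notin S$ with $d_i(S)\ge g_{\min}$. This DGU hears the pair by b) and (9). Hence $N-1$ pairs suffice. ∎

### C. Proof of Lemma 2

By Lemma 1c), no flag is set. Suppose that $S=\{i:\tau^i=\tau^1\}$ is not all of $\mathcal V$.

An unattacked link of $\partial S$ delivers a different table to its endpoint $i\in S$. It therefore belongs to $X_i\subseteq\Gamma^i=\Gamma^1$. Hence $\partial S\subseteq\Gamma\cup\Gamma^1$, and the hypothesis gives a DGU $i_0$ with $\varepsilon d_{i_0}(S)>\bar n_{i_0}$.

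For each $j\notin S$, the nonzero polynomial $P_j-P_1$ has at most $B-1$ roots. Since $q>(N-1)(B-1)$, some $x\in\mathbb F_q$ is a root of none of them. In the pair indexed by $(x,P_1(x))$, the amplitudes are $\varepsilon$ on $S$ and $-\varepsilon$ elsewhere. By Lemma 1b), DGU $i_0$ hears this pair and sets its flag, a contradiction.

All tables are thus equal, and (10) gives $\langle\bar\psi\rangle=0$. Step 2 uses equal amplitudes, and Steps 3–4 apply no signal. The currents are therefore constant during the frame. Finally, $s_i=0$ means $|e_i|<\bar n_i+\delta$, which gives the last inequality in (12). ∎

### D. Proof of Theorem 4

*Part a).* After the first complete frame, all tables are equal. This follows from the update if that frame has an alarm, and from Lemma 2 otherwise. They remain equal, so write the common table as $(z,\hat\Gamma)$. From then on, no DGU hears a pair in Step 2, and $X_i\subseteq\Gamma$ for every $i$. Two causes of alarms remain.

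*Alarms with $X_i\not\subseteq\hat\Gamma$.* Each such alarm either strictly enlarges $\hat\Gamma$ or resets it to $\emptyset$. Other frames leave it unchanged. After a reset, $\hat\Gamma$ receives only links of $\Gamma$. Since $\mathcal A$ is closed under subsets, no second reset occurs. There are at most $2|\mathcal E_c|+1$ such alarms.

*Alarms with $s\ne0$.* We use a dead-zone argument of the kind familiar from adaptive control [19]. Put

$$
U=\eta z,\qquad U^\circ=-K^{-1}i_l,\qquad W(U)=\tfrac12(U-U^\circ)^{\rm T}K(U-U^\circ).
$$

By (10),

$$
E:=\nabla W(U)=KU+i_l=M\bar\psi+i_l-\alpha p,
$$

so $e_i=E_{[i]}+n_i$. From (11), we obtain

$$
s_iE_{[i]}\ge\delta s_i^2,\qquad|E_{[i]}|<\delta|s_i|+\delta+2\bar n_i.\tag{18}
$$

Since $\eta\Lambda=\delta$, the tentative update satisfies

$$
W(U-\eta s)\le W(U)-\eta\delta\|s\|^2+\tfrac12\Lambda\eta^2\|s\|^2=W(U)-\frac{\|\delta s\|^2}{2\Lambda}.\tag{19}
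$$

Write $\|x\|_K^2=x^{\rm T}Kx$. If $W(U)\le W(0)$, then $\|U\|_K\le2\|U^\circ\|_K\le2\|i_l\|/\sqrt\mu$. Consequently, $\|U\|\le2\ell\|p\|/\mu\le\eta Z$. An overflow resets $U$ to zero, and (19) keeps every later tentative update in this sublevel set. There is thus at most one overflow.

On all tables, $W\le\bar W:=\frac{\Lambda}{2}\big(\sqrt N\eta Z+\ell\|p\|/\mu\big)^2$. Since $s$ is an integer vector, each update with $s\ne0$ and no overflow lowers $W$ by at least $\delta^2/(2\Lambda)$. Counting before and after a possible overflow gives at most $1+4\Lambda\bar W/\delta^2$ such alarms.

In total, there are at most $3+2|\mathcal E_c|+4\Lambda\bar W/\delta^2$ alarms. Lemma 2 applies to all other frames. After the last alarm, $\bar\psi$ is constant, so the ripple is at most $\varepsilon$.

By (3), $M(\bar\psi-\psi^*)=E+(\alpha-\alpha^*)p$. Summing the entries gives $\alpha-\alpha^*=-\mathbf 1^{\rm T}E/\mathbf 1^{\rm T}p$. Both $\bar\psi$ and $\psi^*$ have mean zero, so

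$$
\bar\psi-\psi^*=M^\dagger\Big({\rm I}-\frac{p\mathbf 1^{\rm T}}{\mathbf 1^{\rm T}p}\Big)E.\tag{20}
$$

Together with (12), this proves (15).

*Part b).* Choose $\Gamma,\Gamma'\in\mathcal A$ and a cut $S$ with $\partial S\subseteq\Gamma\cup\Gamma'$ and $\varepsilon<\theta(S)$. Suppose that the error never exceeds $\Delta_0$. Theorem 2 gives a run with attacked set $\Gamma$ and a limiting per-unit gap of at least $\ell/4$.

However, $i_t-\alpha^*p=M(\psi-\psi^*)$. The error bound therefore limits that gap to $4\beta\Delta_0=\ell/10$, a contradiction. ∎

### E. Proof of Theorem 3

For $\mathcal A=\{\emptyset\}$, we have $\varepsilon^*=\Theta(\emptyset)\le\Theta(\Gamma)<\varepsilon$. Theorem 4a) gives the claim for attack-free runs, and Lemma 2 gives the claim under attack.

In a universally ZTS run, each DGU records the same alarms as in an attack-free run. There are thus finitely many alarms, and all later frames satisfy (12). ∎

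### F. Proof of Theorem 5

For constant $\psi$, let $x_e(\psi)$ be the equilibrium of the noise-free system (1). The third and first equations of (1) show that its voltages and currents are those in (2). Write the state as $x^0+x^w$, where $x^w$ is the zero-state response to the noises. The Hurwitz property makes each $n_i^0$ finite.

In both algorithms, $|\bar\psi_i|\le2\eta Z$ and the signal amplitudes are bounded, whatever the readings. Hence $x^0$ has an ultimate bound independent of the slot lengths and of the initial state. There are therefore $c,\gamma>0$ such that

$$
\|x^0-x_e(\psi(k))\|\le c\,e^{-\gamma T_s}\tag{21}
$$

at the end of every sufficiently late slot, where $T_s$ is the length of that slot.

*Part a).* For all large $m$, we have $c\,e^{-\gamma m^2T_0}\le\delta_m$. The readings in frame $m$ then satisfy (2) with $\bar n_i=\delta_m$. Lemma 1 applies, so after one such frame all tables agree.

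Inequalities (18) and (19) now hold with $\delta_m$ and $\eta_m$, for the same function $W$. Since $\eta_mZ_m=\eta Z$, at most one further overflow occurs. Let $s^{(m)}$ be the step vector of frame $m$. Summing (19) over the frames after the last overflow gives $\sum_m\|\delta_ms^{(m)}\|^2<\infty$. By (18),

$$
|E_{[i]}|<|\delta_ms^{(m)}_i|+3\delta_m\to0.
$$

Equation (20) gives $\bar\psi\to\psi^*$. Since $h_m\to0$, also $\psi(t)\to\psi^*$. The Hurwitz property yields $x(t)\to x_e(\psi^*)$, which gives both objectives. The refined algorithm uses no messages, so this holds under every attack.

*Part b).* Choose $T_s$ with $c\,e^{-\gamma T_s}\le\min_i(\bar n_i-n_i^0)$. By (21), both the reading and the true end-of-slot current of DGU $i$ eventually lie within $\bar n_i$ of $(M\psi(k)+i_l)_{[i]}$. From that slot on, the inputs and readings form a run of (2). Theorem 4a) applies because it allows arbitrary initial internal states. ∎
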